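\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\im}{Im}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\sG}{\mathsf G}
\newcommand{\sY}{\mathsf Y}
\newcommand{\Dv}{\mathscr D}
\newcommand{\fg}{\mathfrak g}
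\newcommand{\fn}{\mathfrak n}
\newcommand{\fa}{\mathfrak a}
\newcommand{\conv}{\boxtimes}
\newcommand{\ket}[1]{|#1\rangle}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2em,itemsep=3pt,topsep=4pt}

\title{\bfseries A Freiman theorem for quantum convolutions of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the $n$-qudit states whose discrete quantum convolution has rank at most $K$, uniformly in $n$ and in the odd prime local dimension $d$. The support of each input lies in a \emph{Gaussian progression}. Up to a Clifford unitary, this consists of boundedly many translates of a generalized arithmetic progression with $g\le\log_2K$ generators, with amplitudes given by a Gaussian times exponential polynomials of bounded order. The bound on $g$ is optimal. The other bounds depend only on $K$ but are ineffective. The arithmetic of the beam splitter decides whether progressions are needed. Unless the transmissivity is a root modulo $d$ of an integer polynomial with all complex roots in $(0,1)$ and leading coefficient at most $K$, each input is supported on boundedly many vectors of a stabilizer basis. If it is such a root, there are pure inputs with output rank at most $K$ and stabilizer fidelity $O_K(d^{-1/2})$. For pure inputs we also show that bounded output entropy forces approximation in norm by Gaussian progressions, again uniformly in $d$ and $n$.
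\end{abstract}

\section{Introduction}

Freiman's theorem describes the finite sets that barely grow under addition. In the form proved by Green and Ruzsa \cite{GR}, a subset $A$ of an abelian group with $|A+A|\le K|A|$ lies in a coset progression
\begin{equation}\label{coset}
 H+\{a+m_1v_1+\dots+m_gv_g:\ |m_j|\le L_j\}
\end{equation}
of size $O_K(|A|)$, where $H$ is a subgroup and $g=O_K(1)$. In groups of fixed exponent the subgroup alone suffices \cite{Ruzsa,GGMT}. The progression is needed when the constants must be independent of the group.

Bu, Gu, and Jaffe \cite{BGJ1,BGJ2} introduced a convolution $\rho\conv_{s,t}\sigma$ of $n$-qudit states in which stabilizer states play the role of cosets. Goodarzi \cite{Goodarzi} recently proved that its entropy is submodular and deduced quantum Ruzsa and Pl\"unnecke inequalities. That paper ends with the inverse question: what structure does small growth force, and how is it related to stabilizer states and magic?

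Stabilizer states cannot be the whole answer if $d$ is allowed to grow. Let $2s^2=1$ in $\Z_d$ and consider the one-qudit vector
\begin{equation}\label{example}
 \theta=\sum_{m\in\Z}e^{\pi i\tau m^2}\ket{m\bmod d},\qquad \im\tau>0.
\end{equation}
Splitting a double sum according to parity shows that $\theta\conv_{s,s}\theta$ has rank at most two. Yet for $\tau=i/d$ the normalized vector has fidelity $O(d^{-1/2})$ with every pure stabilizer state. In this paper we show that states like \eqref{example} are the quantum counterpart of \eqref{coset}, and that they account for all convolutions of bounded rank.

Two lines of earlier work are close to ours. On the quantum side, \cite{BGJ2} contains an inverse theorem whose bound depends on the magic gap of the state. For qubits, the polynomial Freiman--Ruzsa theorem gives overlap with a stabilizer state from a large Gowers norm \cite{ABD,BDH,MT}. On the analytic side, the equation
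\begin{equation}\label{RR}
 f_1(x+y)f_2(x-y)=\sum_{l=1}^K\alpha_l(x)\beta_l(y)
\end{equation}
has a long history for functions of real or complex variables. Rochberg and Rubel \cite{RR} and Bonk \cite{Bonk} treated $K=2$, and further cases appear in \cite{Bykovskii,Illarionov}. Barsotti \cite{Barsotti} attached commutative algebraic groups to formal power series satisfying such identities, and we take from him the idea of recovering a group from an addition formula. Theta functions on $\Z_d$ were applied to a different convolution equation by Benoist \cite{Benoist}. Results on \eqref{RR} do not apply directly to qudits, because on a finite group every pair of functions satisfies it for some $K$. The problem here is to obtain structure that is uniform in the group and in the weights $(s,t)$.

\subsection{Main results}

A \emph{Gaussian progression} of genus $g$ is a space of vectors
\begin{equation}\label{GP}
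 C\sum_{j=1}^r\sum_{m\in\Z^g}P_j(m)\,e^{\pi i m^T\tau m}\,\ket{a_j+m_1v_1+\dots+m_gv_g},
\end{equation}
where $C$ is a Clifford unitary and each $P_j$ ranges over a translation-invariant space of functions. The sum of the dimensions of these spaces is the \emph{order} (Definition~\ref{def GP}). Our results hold for all odd primes $d$ and all $n$.

\begin{itemize}
\item Our main result (Theorem~\ref{main}) states that if $\rank(\rho\conv_{s,t}\sigma)\le K$, then the supports of $\rho$ and $\sigma$ lie in Gaussian progressions of genus $g\le\log_2K$ and order at most $N(K)$. For the balanced beam splitter there is a converse, and the bound on the genus is attained (Proposition~\ref{converse}).

\item We find the exact rank at which stabilizer structure is lost. Let $\mu_d(s^2)$ be the least positive leading coefficient of a nonconstant integer polynomial that has all its complex roots in $(0,1)$ and vanishes at $s^2$ modulo $d$. If $K<\mu_d(s^2)$, each input is supported on at most $N(K)$ vectors of a stabilizer basis. If $K\ge\mu_d(s^2)$, there are pure inputs with output rank at most $K$ and stabilizer fidelity $O_K(d^{-1/2})$ (Theorem~\ref{threshold}).

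\item The same states govern bounded entropy. If $\psi,\phi$ are pure and $S(\psi\conv_{s,t}\phi)\le K$, then $\psi$ is within distance $\varepsilon$ of a Gaussian progression of genus $O_K(1)$ and order $O_{K,\varepsilon}(1)$ (Theorem~\ref{entropy}). For pure states, this gives a qualitative answer to the question of \cite{Goodarzi} that is uniform in $d$.
\end{itemize}

The constant $N(K)$ comes from compactness and is ineffective. The hypothesis of the main theorem forces the inputs to have rank at most $K$. We do not treat highly mixed states of small doubling.

\subsection{Proof method}

In \cite{Goodarzi}, convolution becomes the entrywise product of characteristic kernels. We pass to the row spaces of these kernels and prove a submodular inequality for the dimensions of their products. It shows that all products of translates of the input wave functions lie in spaces of bounded dimension, once the number of factors and the weighted sum of the translations are fixed.

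In a limit $d\to\infty$, these spaces generate the function field of a commutative algebraic group, and the wave functions become sections of line bundles on it. Returning to finite $d$ and expanding these sections in theta series gives \eqref{GP}. The two inputs also give two polarizations of one abelian variety. Comparing them produces a rational endomorphism with eigenvalues in $(0,1)$ that acts as $s^2$. A Cauchy--Schwarz inequality over the $\ell$-adic numbers bounds its denominator by $K$.

\paragraph{Organization of the paper.}
Section~\ref{prelim} fixes conventions. Section~\ref{rank section} proves the rank inequality, and Section~\ref{group section} constructs the algebraic group. The main theorem is proved in Section~\ref{main section}. Section~\ref{consequences} contains the sharpness results and the entropic theorem, and Section~\ref{conclusion} lists what remains open.

\section{Preliminaries}\label{prelim}

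Throughout, $d$ is an odd prime, $G=\Z_d^n$, $D=d^n$, and $\omega=e^{2\pi i/d}$. We identify $n$-qudit vectors with functions on $G$, and write $\psi$ both for a unit vector and for its density operator. The \emph{stabilizer fidelity} of $\psi$ is the maximum of $|\langle\phi,\psi\rangle|^2$ over pure stabilizer states $\phi$.

\subsection{Discrete quantum convolution}

The Weyl operators are $w(p,q)=\omega^{-p\cdot q/2}Z^pX^q$, and $\Xi_\rho(x)=\Tr[\rho w(-x)]$ for $x\in G^2$. A pair $s,t\in\Z_d^\times$ is \emph{admissible} if $s^2+t^2=1$. We call $s^2$ the transmissivity. The convolution is
\[
 \rho\conv_{s,t}\sigma=\Tr_2\big[U(\rho\otimes\sigma)U^\dagger\big],\qquad U\ket{a,b}=\ket{sa+tb,-ta+sb}.
\]
Its characteristic function is $\Xi_\rho(sx)\Xi_\sigma(tx)$. Conjugating both inputs by one Clifford unitary conjugates the output by a Clifford unitary \cite[Lemma 11]{BGJ2}.

We attach to the inputs the following spaces and weights:
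\begin{equation}\label{Ej}
 E_1=\{\psi(s\,\cdot):\psi\in\supp\rho\},\quad E_2=\{\phi(t\,\cdot):\phi\in\supp\sigma\},\quad \hbar_1=s^2,\quad\hbar_2=t^2.
\end{equation}
These spaces are Clifford images of the supports. The amplitude of $U(\psi\otimes\phi)$ at $(x,-sty)$ is $\psi(s(x+t^2y))\,\phi(t(x-s^2y))$. Hence
\begin{equation}\label{support}
 \supp(\rho\conv_{s,t}\sigma)=\spn\{e_1(\cdot+\hbar_2y)\,e_2(\cdot-\hbar_1y):\ e_j\in E_j,\ y\in G\}.
\end{equation}

The collision probabilities of a unit vector $\psi$ in a complete set of $D+1$ mutually unbiased stabilizer bases add up to $2$. So there is a Clifford unitary $C$ with
\begin{equation}\label{flat}
 \sum_{x\in G}|C\psi(x)|^4\le\frac2{D+1}.
\end{equation}
By Cauchy--Schwarz, $C\psi$ is then nonzero at more than half of the points of $G$.

\subsection{Gaussian progressions}

\begin{definition}\label{def GP}
Let $g\ge0$, let $\tau$ be a complex symmetric $g\times g$ matrix with $\im\tau>0$, let $a_1,\dots,a_r,v_1,\dots,v_g\in G$, and let $C$ be a Clifford unitary. Let $\mathcal P_1,\dots,\mathcal P_r$ be nonzero finite-dimensional translation-invariant spaces of functions on $\Z^g$. The space of all vectors \eqref{GP} with $P_j\in\mathcal P_j$ is a \emph{Gaussian progression} of genus $g$ and order $\sum_j\dim\mathcal P_j$.
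\end{definition}

The $P_j$ are exponential polynomials, so the series converge. A progression of genus zero and order $N$ is spanned by at most $N$ vectors of one stabilizer basis.

Call a function $Q:\Lambda\to\C^\times$ on an abelian group \emph{quadratic} if $c(x,y)=Q(x+y)Q(0)/(Q(x)Q(y))$ is bimultiplicative. Every symmetric bimultiplicative $c$ arises in this way, because $\C^\times$ is divisible.

\begin{lemma}\label{normal form}
Let $\pi:\Lambda\to G$ be a homomorphism of abelian groups with kernel isomorphic to $\Z^g$. Let $Q$ be quadratic on $\Lambda$, and suppose the quadratic part of $-\log|Q|$ is positive definite on $\ker\pi\otimes\R$. If $\mathcal P$ is a translation-invariant space of functions on $\Lambda$ of dimension $N$, then
\[
 \Big\{\sum_{\lambda\in\Lambda}P(\lambda)Q(\lambda)\ket{\pi\lambda}:P\in\mathcal P\Big\}
\]
is a Gaussian progression of genus $g$ and order $N$.
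\end{lemma}

\begin{proof}
We may assume $Q(0)=1$. Write $\Lambda=H\oplus\Z^g$ with $H$ finite. Then $\pi$ embeds $H$ in $G$. Decomposing under translation by $H$ gives $\mathcal P=\bigoplus_j\omega^{\xi_j\cdot h}\mathcal P_j$, where $\xi_j\in G$ and $\mathcal P_j$ is a translation-invariant space of functions on $\Z^g$. Also $Q(h+m)=Q(h)Q(m)\omega^{\beta(m)\cdot h}$ for a homomorphism $\beta:\Z^g\to G$.

Since $d$ is odd, $Q|_H$ is a phase polynomial of degree at most two. So $\sum_{h\in H}Q(h)\ket h$ is proportional to a stabilizer state $C\ket0$. Up to a constant, the vectors in question are
\[
 \sum_j\sum_{m\in\Z^g}P_j(m)Q(m)\,X^{\pi m}Z^{\beta(m)+\xi_j}C\ket0 .
\]
Moving the Weyl operator through $C$ gives
\[
 X^{\pi m}Z^{\beta(m)+\xi_j}C\ket0=\omega^{q(m)+l_j(m)}\,C\ket{a_j+m_1v_1+\dots+m_gv_g},
\]
with $q$ a quadratic form independent of $j$ and $l_j$ affine. Finally, $Q(m)\omega^{q(m)}$ equals $e^{\pi im^T\tau m}$ times a character, with $\im\tau>0$. We absorb all characters into the spaces $\mathcal P_j$.
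\end{proof}

\subsection{Theta functions on commutative algebraic groups}\label{theta prelim}

Let $\sG$ be a connected commutative algebraic group over $\C$. By Chevalley's theorem it is an extension of an abelian variety $\mathsf A$ by a connected affine group $\sG_{\rm aff}$. We use three standard facts \cite{Brion,FI,Rosenlicht}.
\begin{enumerate}
\item The pullback $\Pic\mathsf A\to\Pic\sG$ is onto and has finitely generated kernel.
\item A regular function on $\sG$ without zeros is a constant times an algebraic character. These characters form a finitely generated torsion-free group.
\item For a line bundle $L$ on $\mathsf A$, every algebraic section of its pullback to $\sG$ lies in a finite-dimensional $\sG_{\rm aff}$-stable space of sections.
\end{enumerate}

Write $\sG=\fg/\Pi$, where $\fg$ is the Lie algebra. By the Appell--Humbert theorem \cite[Chapter 2]{BL}, sections of the pullback of $L$ are entire functions $\Theta$ on $\fg$ with
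\begin{equation}\label{AH}
 \Theta(z+\lambda)=\chi(\lambda)\,e^{\pi H(z,\lambda)+\frac\pi2H(\lambda,\lambda)}\,\Theta(z),\qquad\lambda\in\Pi.
\end{equation}
Here the Hermitian form $H$ and the semicharacter $\chi$ are pulled back from $\mathsf A$, and $\im H$ is integral on $\Pi$. Holomorphic isomorphisms of line bundles on $\mathsf A$ are algebraic. Hence a quotient of products of translates of algebraic sections is a rational function on $\sG$ whenever its factors of automorphy cancel.

Put $\fn=\ker H$ and $\fa=\fg/\fn$, and let $\bar\Pi$ be the image of $\Pi$, which is a lattice in $\fa$. Let $g=\dim\fa$, and let $\delta$ be the absolute value of the Pfaffian of $\im H$ on $\bar\Pi$. These are algebraic invariants of $L$: the kernel of the homomorphism $\phi_L:\mathsf A\to\Pic^0\mathsf A$ has codimension $g$ and $\delta^2$ components.

\begin{lemma}\label{finite span}
Let $\mathcal S$ be a $\sG_{\rm aff}$-stable space of algebraic sections of dimension $N_0\ge1$. Then $H\ge0$, and the $\fn$-translates of the elements of $\mathcal S$ span a space of dimension at most $N_0^2\delta$.
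\end{lemma}

\begin{proof}
An eigenvector of $\sG_{\rm aff}$ in $\mathcal S$ is a nonzero section of $L\otimes P$ on $\mathsf A$, for some $P\in\Pic^0\mathsf A$. Therefore $H\ge0$, and $h^0(L\otimes P')\le\delta$ for every $P'\in\Pic^0\mathsf A$ \cite[Chapter 3]{BL}.

Let $\mathcal E$ be the vector bundle on $\mathsf A$ associated with the $\sG_{\rm aff}$-module $\mathcal S^*$. Triangularizing this module shows that $\mathcal E$ is an iterated extension of $N_0$ elements of $\Pic^0\mathsf A$. Thus $h^0(L\otimes\mathcal E)\le N_0\delta$. The evaluation map $\fg\to\mathcal S^*$ is a section of $L\otimes\mathcal E$. So are its $\fn$-translates, because translation by $\fn$ preserves \eqref{AH} and commutes with $\sG_{\rm aff}$. Taking the $N_0$ coordinates gives the bound.
\end{proof}

\section{Submodularity of rank}\label{rank section}

For a nonzero subspace $E\subseteq\C^G$ and a weight $\hbar\in\Z_d^\times$, define a space of functions on $G^2$ by
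\[
 \mathcal A(E,\hbar)=\spn\{(x,p)\mapsto e(x+a)\,\omega^{\hbar\,p\cdot a}:\ e\in E,\ a\in G\}.
\]
It has dimension $D\dim E$. Its elements have no common zero, so a generic element vanishes nowhere. Up to a phase and a relabeling of phase space, $\mathcal A(E_1,s^2)$ is the row space of the weighted characteristic kernel of $\rho$ in \cite{Goodarzi}.

For spaces of functions $X,Y$, write $XY$ for the span of all pointwise products. Then
\begin{equation}\label{graded}
 \prod_r\mathcal A(E_r,\hbar_r)=\bigoplus_{b\in G}W_b\,\omega^{p\cdot b},\qquad
 W_b=\spn\Big\{\prod_re_r(\cdot+a_r):\ e_r\in E_r,\ \sum_r\hbar_ra_r=b\Big\}.
\end{equation}
If the total weight $\sum_r\hbar_r$ is nonzero, translations permute the $W_b$ transitively. The product then has dimension $D\dim W_0$.

The next proof is Petridis's argument \cite{Petridis}, in the linear form used in \cite{Lecouvey,BeckLecouvey}. Irreducibility of the Weyl representation removes the usual need to pass to a subspace.

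\begin{proposition}\label{petridis}
Let $B=\mathcal A(\C f,\hbar)$ with $f\ne0$, and let $X,Y$ be products of spaces of the form $\mathcal A(E,\hbar')$. Then
\begin{equation}\label{rank submod}
 \dim XY\le\dim BXY\le\frac{\dim BX\,\dim BY}{D}.
\end{equation}
\end{proposition}

\begin{proof}
The first inequality holds because $B$ contains a function without zeros.

Let $\lambda$ be the minimum of $\dim ZX/\dim Z$ over nonzero subspaces $Z\subseteq B$. The function $Z\mapsto\dim ZX-\lambda\dim Z$ is nonnegative and submodular. Its zeros are therefore closed under sums, and there is a largest zero $Z_0\ne0$. The operators $F(x,p)\mapsto\omega^{\hbar p\cdot c}F(x+c,p+q)$ act on the natural basis of $B$ by $F_a\mapsto\omega^{\hbar q\cdot a}F_{a+c}$, so they act irreducibly. They preserve $\dim ZX$, because a translate of $X$ equals $X$ times a character. Hence $Z_0=B$, and $\lambda=\dim BX/D$.

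Let $y_1,y_2,\dots$ be a basis of $Y$. Put $Y_j=\spn(y_1,\dots,y_j)$ and $Z_j=\{F\in B:Fy_j\in BY_{j-1}\}$. Then $\dim BY_j-\dim BY_{j-1}=D-\dim Z_j$. Multiplication by $y_j$ maps $BX$ onto $BXY_j/BXY_{j-1}$ and kills $Z_jX$. Thus
\[
 \dim BXY_j-\dim BXY_{j-1}\le\dim BX-\dim Z_jX\le\lambda(D-\dim Z_j).
\]
Summing over $j$ proves the second inequality.
\end{proof}

From now on $E_1,E_2,\hbar_1,\hbar_2$ are as in \eqref{Ej}. For $j=1,2$ we add the reflected spaces $E_{j+2}=\{e(-\,\cdot):e\in E_j\}$, with weights $\hbar_{j+2}=\hbar_j$. Write $A_j=\mathcal A(E_j,\hbar_j)$.

\begin{corollary}\label{plunnecke}
If $\rank(\rho\conv_{s,t}\sigma)\le K$, then $\dim E_j\le K$, and every product of $m$ factors from $A_1,\dots,A_4$ has dimension at most $K^{4m}D$.
\end{corollary}

\begin{proof}
By \eqref{support} and \eqref{graded}, $\dim A_1A_2\le KD$. In particular $\dim E_j\le K$. For $j=1,2$ choose $0\ne f_j\in E_j$ and put $B_j=\mathcal A(\C f_j,\hbar_j)$. Applying \eqref{rank submod} with $B=B_2$ or $B=B_1$ gives $\dim A_j^2\le K^2D$.

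So for $e\in E_j$ the matrix $f_j(x+y)e(x-y)$ has rank at most $K^2$. Its transpose is $f_j(x+y)e(y-x)$. Summing over a basis of $E_j$ gives $\dim B_jA_{j+2}\le K^3D$. Another use of \eqref{rank submod}, with $B=B_2$, gives $\dim B_1A_4\le K^4D$. Hence $\dim B_1A_j\le K^4D$ for all four $j$. The claim follows by induction from \eqref{rank submod} with $B=B_1$.
\end{proof}

This already settles the case of a fixed prime.

\begin{corollary}\label{fixed d}
If $\rank(\rho\conv_{s,t}\sigma)\le K$, then the supports of $\rho$ and $\sigma$ lie in Gaussian progressions of genus zero and order $O_{K,d}(1)$.
\end{corollary}

\begin{proof}
By symmetry it suffices to treat $E_1$. The space $A_1^d$ has total weight zero. It is therefore translation invariant, and is spanned by a set $\Sigma$ of characters of $G^2$. We have
\[
 D\le|\Sigma|\le|\Sigma+\Sigma|=\dim A_1^{2d}\le K^{8d}D .
\]
By Ruzsa's theorem \cite{Ruzsa}, a set of bounded doubling in a group of bounded exponent lies in a coset of comparable size. So $\Sigma$ lies in a coset of a subgroup of size $O_{K,d}(D)$. Let $Z\subseteq G^2$ be the annihilator of this subgroup. Then $D/|Z|=O_{K,d}(1)$, and each translation by an element of $Z$ acts on $A_1^d$ as a scalar.

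Fix $F_0\in A_1$ without zeros. For every $F\in A_1$, the function $F/F_0=FF_0^{d-1}/F_0^d$ is $Z$-periodic. Comparing its values at $0$ and at $(c,q)\in Z$ gives
\[
 \omega^{\hbar_1q\cdot a}\,e(a+c)=\frac{F_0(c,q)}{F_0(0,0)}\,e(a),\qquad e\in E_1,\ a\in G.
\]
Thus $E_1$ lies in a joint eigenspace of $|Z|$ Weyl operators indexed by a subgroup. These operators must commute, and the eigenspace is a stabilizer code of dimension $D/|Z|$.
\end{proof}

\section{The algebraic-group method}\label{group section}

Fix $K$ and a sequence of \emph{examples} $(d,n,s,t,\rho,\sigma)$ with $\rank(\rho\conv_{s,t}\sigma)\le K$ and $d\to\infty$. In each example, use \eqref{flat} to conjugate both inputs by a Clifford unitary so that some element of $E_1$ is nonzero on more than half of $G$. For $j=1,2$, choose $f_j\in E_j$ vanishing only at the common zeros of $E_j$. Then
\begin{equation}\label{SS}
 \supp f_1+\supp f_1=G .
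\end{equation}

Fix a nonprincipal ultrafilter on the sequence. The phrase ``almost every example'' refers to it. Let $k$, $\mathbb K$, and $\Gamma$ be the ultraproducts of $\C$, $\Z_d$, and $G$. The field $k$ is algebraically closed, of characteristic zero and of the cardinality of the continuum, so it is abstractly isomorphic to $\C$. The field $\mathbb K$ has characteristic zero, and $\Gamma$ is a $\mathbb K$-vector space. In particular $\Gamma$ is divisible. We keep the letters $E_j,f_j,\hbar_j$ for the ultraproducts. Thus $E_j$ is a finite-dimensional space of functions $\Gamma\to k$, and $\hbar_j\in\mathbb K^\times$.

\subsection{Forms}

A \emph{monomial} is a product $\prod_re_r(\cdot+a_r)$ with $e_r\in E_{j_r}$ and $a_r\in\Gamma$. Its \emph{degree} is $(\mathbf k,b)$, where $\mathbf k=(k_1,\dots,k_4)$ counts the factors of each type and $b=\sum_r\hbar_{j_r}a_r$. A \emph{form} of degree $(\mathbf k,b)$ is an element of the span $W(\mathbf k,b)$ of such monomials. Products, translates, and reflections of forms are forms. Two properties are basic.
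\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3em]
\item If $k_1\ge2$, then at each point of $\Gamma$ some monomial of degree $(\mathbf k,b)$ is nonzero.
\item Every $W(\mathbf k,b)$ is finite-dimensional.
\end{enumerate}
For (F1), make all factors except two of type one nonzero at the given point, and choose the last two by \eqref{SS}. If $\sum_jk_j\hbar_j\ne0$, then (F2) follows from Corollary~\ref{plunnecke} and \eqref{graded}. Otherwise, multiply by the elements of a basis of $W((2,0,0,0),0)$. By (F1), this embeds $W(\mathbf k,b)$ in a finite direct sum of spaces of nonzero total weight.

Put $W_*=W((5,1,1,1),0)$. By (F1), a basis of $W_*$ defines a map $\kappa$ from $\Gamma$ to a projective space. Let $X$ be the Zariski closure of its image, and give $\Gamma$ the topology pulled back from $X$.

\begin{lemma}\label{irreducible}
The closed subsets of $\Gamma$ are the common zero sets of families of forms. The spaces $\Gamma$ and $X$ are irreducible. The function field $k(X)$ consists of all ratios $F/F'$ of forms of equal degree with $F'\ne0$. If $F'(x)\ne0$, then $F/F'$ is regular at $\kappa(x)$, with value $F(x)/F'(x)$.
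\end{lemma}

\begin{proof}
Let $F,F'$ have equal degree, with $F'(x_0)\ne0$. We claim that
\begin{equation}\label{local}
 FM'=F'M,\qquad M'(x_0)\ne0,
\end{equation}
for some homogeneous polynomials $M,M'$ of equal degree in the elements of $W_*$.

Suppose first that $F=\prod_{r=1}^me_r(\cdot+a_r)$ and $F'=\prod_{r=1}^me'_r(\cdot+a'_r)$ are monomials, with $e_r,e_r'\in E_{j_r}$. Put $b_r=\sum_{l\le r}\hbar_{j_l}(a_l'-a_l)$, so that $b_0=b_m=0$. By (F1), choose monomials $J_r$ of degree $((2,0,0,0),b_r)$ with $J_r(x_0)\ne0$ and $J_m=J_0$. Then $e_r(\cdot+a_r)J_r$ and $e'_r(\cdot+a'_r)J_{r-1}$ have equal degree. By (F1) again, we can multiply both by one monomial that is nonzero at $x_0$ to obtain elements $M_r,M'_r$ of $W_*$. Now $M=\prod_rM_r$ and $M'=\prod_rM_r'$ satisfy \eqref{local}. By linearity the claim holds whenever $F'$ is a monomial. In general, compare both $F$ and $F'$ with a monomial of their degree that is nonzero at $x_0$.

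Next let $F'$ be any form with $F'(x_0)\ne0$. After multiplying by a monomial nonzero at $x_0$, we may assume that it has the degree of a power $F_0^l$, where $F_0\in W_*$ and $F_0(x_0)\ne0$. Then \eqref{local} with $F=F_0^l$ shows that $F'\ne0$ on a neighborhood of $x_0$. So zero sets of forms are closed, which proves the first assertion.

It follows that translations and reflection are homeomorphisms of $\Gamma$. The space $\Gamma$ is Noetherian, and translations permute its finitely many irreducible components. A divisible group has no nontrivial finite quotient. Each component is therefore translation invariant, and so equals $\Gamma$. The remaining assertions follow from \eqref{local}.
\end{proof}

\subsection{The group and its divisors}

\begin{proposition}\label{group}
There are a connected commutative algebraic group $\sG$ over $k$, an identification $k(\sG)=k(X)$, and a homomorphism $\iota:\Gamma\to\sG$ with the following properties.
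\begin{enumerate}
\item The map $\iota$ is continuous and has dense image. Translation by $a\in\Gamma$ acts on $k(\sG)$ as translation by $\iota(a)$.
\item If $F,F'$ are forms of equal degree and $F'(x)\ne0$, then $F/F'$ is regular at $\iota(x)$, with value $F(x)/F'(x)$.
\item The map $\iota$ is an ultraproduct of maps defined on the finite groups $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $F,F'\in W_*$ with $F'\ne0$, and put $W'=W((7,1,1,1),0)$. For $y\in\Gamma$, consider the linear system
\begin{equation}\label{system}
 F(x+y)P'(x)=F'(x+y)P(x),\qquad x\in\Gamma,
\end{equation}
in the unknown $(P,P')\in W'\oplus W'$. It has a nonzero solution, obtained by multiplying $F(\cdot+y)$ and $F'(\cdot+y)$ by a nonzero form of complementary degree. So its maximal minors vanish for every $y$.

Now regard $y$ as the variable, and divide the equation indexed by $x$ by $F'(x+\cdot)$. The coefficients then lie in $k(X)$, so the system has a nonzero solution over $k(X)$. Clearing denominators gives functions $P(x,y)$ and $P'(x,y)$, in the tensor product of $W'$ with a space of forms, that satisfy \eqref{system} for all $x,y$. Here $P'\ne0$, since otherwise \eqref{system} would give $P=0$.

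Let $F$ run through a basis of $W_*$. Wherever all the resulting functions $P'$ are nonzero, $F'(x+y)$ is nonzero by (F1). We obtain a rational map $m:X\times X\dashrightarrow X$ such that $m(\kappa x,\kappa y)=\kappa(x+y)$ whenever $(\kappa x,\kappa y)$ lies in a certain dense open set.

By Lemma~\ref{irreducible}, translations and reflection induce birational automorphisms of $X$. Hence $(u,v)\mapsto(u,m(u,v))$ is dominant, and subtraction provides its rational inverse. The law $m$ is commutative and associative, since this can be checked on the dense image of $\Gamma$. By Weil's theorem on birational group laws \cite{Weil}, there is a birational map $\beta:X\dashrightarrow\sG$ to a connected algebraic group that carries $m$ to the group law.

Choose a nonempty open set $O\subseteq\Gamma$ such that, for $y\in O$, the map $\beta$ is a local isomorphism at $\kappa(y)$ and translation by $y$ acts as translation by $\beta\kappa(y)$. Irreducibility gives $O-O=\Gamma$. Therefore every $a\in\Gamma$ acts as translation by a unique $\iota(a)\in\sG$. The map $\iota$ is a homomorphism and equals $\beta\kappa$ on $O$. Continuity and (ii) hold on $O$, hence everywhere by translation. Finally, $\iota(a)=\beta\kappa(y+a)-\beta\kappa(y)$ whenever $y,y+a\in O$. This description proves (iii).
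\end{proof}

For a divisor $\Dv$ on $\sG$ and $a\in\Gamma$, write $\Dv^a$ for its pullback under translation by $\iota(a)$.

\begin{proposition}\label{divisors}
To each nonzero $e\in E_j$, $j=1,2$, one can attach an effective divisor $\Dv_e$ on $\sG$ such that the following hold.
\begin{enumerate}
\item If $v=\prod_re_r(\cdot+a_r)^{\epsilon_r}$, with $\epsilon_r=\pm1$, is a ratio of nonzero monomials of equal degree, then $\operatorname{div}v=\sum_r\epsilon_r\Dv_{e_r}^{a_r}$.
\item $e(x)=0$ if and only if $\iota(x)\in\supp\Dv_e$.
\end{enumerate}
\end{proposition}

\begin{proof}
The rational functions $u_{e,b}=e(\cdot+b)e(\cdot-b)/e^2$, for $b\in\Gamma$, lie in a finite-dimensional space, and $u_{e,0}=1$. For a prime divisor $Z$ of $\sG$, put
\[
 m_e(Z)=-\min_{b\in\Gamma}\ord_Zu_{e,b}\ge0 .
\]
This is zero for all but finitely many $Z$. Evaluations at finitely many points $x_l$ give coordinates on the span of the forms $e(\cdot+b)e(\cdot-b)$. As functions of $b$, these coordinates $e(x_l+b)e(x_l-b)$ are forms of one common degree. Hence the minimum is attained on a nonempty open set of $b$.

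For $v$ as in (i),
\[
 \frac{v(\cdot+b)\,v(\cdot-b)}{v^2}=\prod_ru_{e_r,b}(\cdot+a_r)^{\epsilon_r}.
\]
For $b$ in a nonempty open set, $v$ has order zero along $Z\pm\iota(b)$. Taking orders along $Z$ for generic $b$ therefore gives
\begin{equation}\label{orders}
 2\ord_Zv=\sum_r\epsilon_r\,m_{e_r}(Z+\iota(a_r)).
\end{equation}
Choose $a$ with $m_e(Z-2\iota(a))=0$, and apply \eqref{orders} to $u_{e,a}$ along $Z-\iota(a)$. This shows that $m_e(Z)$ is even. So $\Dv_e=\frac12\sum_Zm_e(Z)Z$ is a divisor, and it satisfies (i).

If $e(x)\ne0$, then every $u_{e,b}$ is regular at $\iota(x)$, so $\iota(x)\notin\supp\Dv_e$. If $e(x)=0$, irreducibility provides $b$ with $e(x+b)e(x-b)\ne0$. Then $1/u_{e,b}$ is regular and zero at $\iota(x)$. Hence $m_e(Z)>0$ for some $Z$ through $\iota(x)$.
\end{proof}

For $j=1,2$, choose a line bundle $L_j$ on the abelian quotient $\mathsf A$ of $\sG$ whose pullback is $\mathcal O(\Dv_{f_j})$. Let $g_j,\delta_j$ be its invariants from Section~\ref{theta prelim}. By Proposition~\ref{divisors}(i), the map $e\mapsto e/f_j$ embeds $E_j$ in the space of sections of this pullback. The section attached to $e\ne0$ has divisor $\Dv_e$.

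\section{The structure of convolutions of bounded rank}\label{main section}

Call a nonconstant $p\in\Z[z]$ an \emph{interval polynomial} if its leading coefficient $a$ is positive and all its complex roots $\eta_1,\dots,\eta_g$ lie in $(0,1)$. Then
\[
 1\le|p(0)p(1)|=a^2\prod_j\eta_j(1-\eta_j)\le a^24^{-g},
\]
so $a\ge2^g$. In particular, only finitely many interval polynomials have leading coefficient at most $K$.

\begin{theorem}\label{main}
For every $K\ge1$ there is $N(K)$ with the following property. Let $d$ be an odd prime, let $(s,t)$ be admissible, and let $\rho,\sigma$ be $n$-qudit states with
\[
 \rank(\rho\conv_{s,t}\sigma)\le K .
\]
Then there is $g\ge0$ such that $\supp\rho$ and $\supp\sigma$ each lie in a Gaussian progression of genus $g$ and order at most $N(K)$. Moreover, either $g=0$, or $s^2$ is a root modulo $d$ of an interval polynomial of degree $g$ with leading coefficient at most $K$. In particular $g\le\log_2K$.
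\end{theorem}

We keep the sequence of examples from Section~\ref{group section} and prove the two parts separately.

\subsection{Theta expansions}

\begin{proposition}\label{expansion}
There is $N$ such that, in almost every example and for $j=1,2$, the space $E_j$ lies in a Gaussian progression of genus $g_j$ and order at most $N$.
\end{proposition}

\begin{proof}
Fix $j$ and drop it from the notation. Let $\mathcal S$ be a $\sG_{\rm aff}$-stable space of sections that contains $E$ and has finite dimension $N_0$.

\emph{Step 1: return to finite groups.}
The group $\sG$, its quotient $\mathsf A$, the bundle $L$, the module $\mathcal S$, the sections attached to a basis of $E$, and the birational map to $X$ are all defined over a finitely generated subring of $k$. The inclusion of this subring in $k$ is an ultraproduct of homomorphisms to $\C$. In almost every example we thus obtain complex objects of the same kind, with the same $g,\delta,N_0$. By Proposition~\ref{group}(iii), we also obtain a homomorphism $\iota:G\to\sG$. Let $\Theta_e$ be the theta function attached to $e\in E$. Put $\Theta=\Theta_f$, $\Dv=\Dv_f$, and
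\[
 \tilde G=\{(x,z)\in G\times\fg:\ \iota(x)=\exp z\}.
\]
This is an extension of $G$ by $\Pi$. The following hold in almost every example.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $(x,z)\in\tilde G$. If $f(x)\ne0$, then $\Theta(z)\ne0$ and $e(x)/f(x)=\Theta_e(z)/\Theta(z)$ for all $e\in E$. If $f(x)=0$, then $e(x)=\Theta_e(z)=0$ for all $e\in E$.
\item There are rational functions $v_{a,b}$, for $a,b\in G$, with divisor $\Dv^{a+b}+\Dv-\Dv^a-\Dv^b$ and with
\[
 v_{a,b}(\iota x)=\frac{f(x+a+b)f(x)}{f(x+a)f(x+b)}
\]
whenever the denominator is nonzero. They are symmetric in $a,b$ and satisfy the cocycle identity $v_{a+a',b}=v_{a,b}\cdot v_{a',b}(\cdot+\iota a)$.
\item Any three translates of $\supp f$ have a common point.
\end{enumerate}
Indeed, the algebraic versions of these statements hold over $k$, by Lemma~\ref{irreducible} and Propositions~\ref{group} and~\ref{divisors}. Every $v_{a,b}$ is a ratio of two elements of $W_*$, so these functions belong to one algebraic family. The conditions on their divisors and values are constructible in the parameters. Hence \L o\'s's theorem transfers the statements to almost every example. Fix one such example.

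\emph{Step 2: the quotient $f/\Theta$ is quadratic.}
For $\tilde a=(a,z_a)$ and $\tilde b=(b,z_b)$ in $\tilde G$, comparison of divisors gives
\[
 v_{a,b}=c(\tilde a,\tilde b)\;\xi_{\tilde a,\tilde b}\;
 \frac{\Theta(\cdot+z_a+z_b)\,\Theta}{\Theta(\cdot+z_a)\,\Theta(\cdot+z_b)},
\]
with a constant $c(\tilde a,\tilde b)$ and an algebraic character $\xi_{\tilde a,\tilde b}$. The theta quotient also satisfies the cocycle identity, so $\tilde a\mapsto\xi_{\tilde a,\tilde b}$ is a homomorphism. It is trivial on $\Pi$, because $v_{0,b}=1$ and the theta quotient is then constant. Since $G$ is finite and the character group is torsion-free, it is trivial. Consequently $c$ is symmetric and bimultiplicative.

Choose $Q_0$ on $\tilde G$ with $Q_0(\tilde a+\tilde b)=c(\tilde a,\tilde b)Q_0(\tilde a)Q_0(\tilde b)$. Let $\tilde S$ be the preimage of $\supp f$, and put $r_0=f/(Q_0\Theta)$ on $\tilde S$. By (b), the ratio $r_0(\tilde x+\tilde a)/r_0(\tilde x)$ does not depend on $\tilde x$, as long as it is defined. By (c), it defines a homomorphism $\tilde G\to\C^\times$. So $f/\Theta$ extends to a quadratic function $r$ on $\tilde G$, and (a) gives
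\begin{equation}\label{rTheta}
 e(x)=r(x,z)\,\Theta_e(z),\qquad e\in E,\quad(x,z)\in\tilde G .
\end{equation}

\emph{Step 3: Fourier expansion.}
Let $\mathcal V$ be the span of the $\fn$-translates of $\mathcal S$. By Lemma~\ref{finite span}, $\dim\mathcal V\le N_0^2\delta$. Choose coordinates $\zeta$ on $\fa$ in which
\[
 \bar\Pi=\Delta\Z^g+\tau\Z^g,\qquad H(\zeta,\zeta')=\zeta^T(\im\tau)^{-1}\overline{\zeta'} .
\]
Here $\tau$ is symmetric with $\im\tau>0$, and $\Delta$ is a diagonal integer matrix of determinant $\delta$. Lift the columns of $\Delta$ to $\lambda_1,\dots,\lambda_g\in\Pi$. They span a complement of $\fn$ in $\fg$, which gives coordinates $z=(\zeta,\nu)$ with $\nu\in\fn$. Write a period as $\lambda=(\Delta n_\lambda+\tau b_\lambda,\nu_\lambda)$.

Multiply all of $\mathcal V$ by the exponential of a suitable quadratic polynomial in $\zeta$, and divide $r$ by the same function. The factor of automorphy then takes the classical form
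\[
 J_\lambda(z)=\chi(\lambda)\,e^{-\pi ib_\lambda^T\tau b_\lambda-2\pi ib_\lambda^T\zeta},
\]
where $\chi:\Pi\to\C^\times$ is now a homomorphism with $\chi(\lambda_1)=\dots=\chi(\lambda_g)=1$. Put $M=\Delta^{-1}\Z^g$. Every element of $\mathcal V$ has a Fourier series
\begin{equation}\label{fourier}
 \sum_{m\in M}P(m,\nu)\,e^{\pi im^T\tau m+2\pi im^T\zeta}.
\end{equation}
Comparing coefficients in the automorphy relation gives
\begin{equation}\label{Prel}
 P(m-b_\lambda,\nu+\nu_\lambda)=\chi(\lambda)P(m,\nu).
\end{equation}
The space of these functions $P$ is invariant under translation by $\fn$. By \eqref{Prel} it is also invariant under $\Z^g$, which has index $\delta$ in $M$. So its translates span a translation-invariant space $\mathcal P$ of functions on $M\times\fn$ with $\dim\mathcal P\le N_0^2\delta^2$. All elements of $\mathcal P$ satisfy \eqref{Prel}.

\emph{Step 4: descent.}
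By \eqref{rTheta}, we have $r(\tilde x+\lambda)J_\lambda(z)=r(\tilde x)$ for $\tilde x=(x,z)\in\tilde S$. The quotient of the two sides is a constant times a character of $\tilde G$, and $\tilde S-\tilde S=\tilde G$. So this identity holds on all of $\tilde G$. The quadratic function
\[
 T(m,\tilde x)=r(\tilde x)\,e^{\pi im^T\tau m+2\pi im^T\zeta}
\]
on $M\times\tilde G$ therefore satisfies $T(m-b_\lambda,\tilde x+\lambda)=\chi(\lambda)^{-1}T(m,\tilde x)$.

Embed $\Pi$ in $M\times\tilde G$ by $\lambda\mapsto(-b_\lambda,\lambda)$, and extend $\chi$ to a homomorphism $\tilde\chi:M\times\tilde G\to\C^\times$. Then $Q=\tilde\chi T$ and the functions $P/\tilde\chi$, for $P\in\mathcal P$, descend to $\Lambda=(M\times\tilde G)/\Pi$. The natural map $\pi:\Lambda\to G$ has kernel isomorphic to $M$. By \eqref{rTheta} and \eqref{fourier}, every $e\in E$ has the form
\[
 e(x)=\sum_{u\in\pi^{-1}(x)}(P/\tilde\chi)(u)\,Q(u),\qquad P\in\mathcal P .
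\]
Lemma~\ref{normal form} now applies, with order at most $N_0^2\delta^2$.
\end{proof}

\subsection{The arithmetic of the weights}

The sharp constant comes from the following bound.

\begin{lemma}\label{adelic}
Let $T$ be a rational $g\times g$ matrix. Let $a>0$ be the leading coefficient of the primitive integer multiple of its characteristic polynomial. Let $c_1,c_2:\Q^g\to\C$ be nonzero functions that are supported on $q^{-1}\Z^g$ and periodic under $q\Z^g$, for some integer $q\ge1$. Then the matrix
\[
 C(u,w)=c_1(Tu+w)\,c_2((1-T)u-w),\qquad u,w\in\Q^g,
\]
has rank at least $a$.
\end{lemma}

\begin{proof}
Let $\mathbb A$ be the ring of finite adeles of $\Q$. The $c_j$ extend to locally constant, compactly supported functions on $\mathbb A^g$. Since $\Q^g$ is dense, the extended kernel $C$ has the same rank.

Split $\mathbb A^g=V_+\oplus V_-$ into $T$-invariant parts. Here $V_+$ is the sum, over the finitely many relevant primes $\ell$, of the spectral subspaces of $\Q_\ell^g$ for the eigenvalues with $|\eta|_\ell>1$. By Gauss's lemma, $T$ multiplies Haar measure on $V_+$ by
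\[
 \prod_\ell\prod_{j=1}^g\max(1,|\eta_j|_\ell)=\prod_\ell|a|_\ell^{-1}=a .
\]
The map $(u,w)\mapsto(Tu+w,(1-T)u-w)$ is built from shears, a sign, and a swap, so it preserves Haar measure on $V_\pm^2$. Hence $\|C\|_{\rm HS}=\|c_1\|_2\|c_2\|_2$.

We estimate $\iint C(u,w)\alpha(u)\beta(w)$ for $\alpha,\beta\in L^2(\mathbb A^g)$. First fix the $V_-$ coordinates and apply Cauchy--Schwarz on $V_+^2$, grouping $c_1$ with $\beta$ and $c_2$ with $\alpha$. The result is at most $a^{-1/2}$ times the product of the four $L^2(V_+)$ norms. Then apply Cauchy--Schwarz on $V_-^2$, grouping $c_1$ with $c_2$ and $\alpha$ with $\beta$. This gives $\|C\|_{\rm op}\le a^{-1/2}\|c_1\|_2\|c_2\|_2$. Therefore $\rank C\ge\|C\|_{\rm HS}^2/\|C\|_{\rm op}^2\ge a$.
\end{proof}

\begin{proposition}\label{arithmetic}
We have $g_1=g_2=:g$. If $g>0$, there is an interval polynomial $p$ of degree $g$, with leading coefficient at most $K$, such that $p(\hbar_1)=0$ in $\mathbb K$.
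\end{proposition}

\begin{proof}
The statement is algebraic, so we identify $k$ with $\C$ and apply Section~\ref{theta prelim} to the limit group $\sG$ itself. Let $\Theta_j$ be the theta function attached to $f_j$, and let $H_j$ be its Hermitian form.

\emph{Step 1: the endomorphism.}
Put $\jmath(y)=(\iota(\hbar_2y),-\iota(\hbar_1y))$, and let $\sY\subseteq\sG^2$ be the Zariski closure of $\jmath(\Gamma)$. This group is connected, since $\Gamma$ is divisible, and it maps onto both factors. Let $\mathfrak y$ be its Lie algebra. By \eqref{support}, the rational functions
\[
 v_y=\frac{f_1(\cdot+\hbar_2y)\,f_2(\cdot-\hbar_1y)}{f_1f_2},\qquad y\in\Gamma,
\]
span a space of dimension at most $K$.

Consider the homomorphism $\phi_{L_1}+\phi_{L_2}:\sG^2\to\Pic^0\mathsf A$. By Proposition~\ref{divisors}(i) applied to $v_y$, it maps $\jmath(\Gamma)$ into the kernel of $\Pic\mathsf A\to\Pic\sG$. That kernel is finitely generated and $\Gamma$ is divisible. So the homomorphism vanishes on $\jmath(\Gamma)$, and hence on $\sY$. Differentiating gives
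\begin{equation}\label{orth}
 H_1(u_1,\cdot)+H_2(u_2,\cdot)=0,\qquad(u_1,u_2)\in\mathfrak y .
\end{equation}
Since both projections of $\mathfrak y$ are onto, $\ker H_1=\ker H_2$. Thus the two inputs have the same $\fn$, $\fa$, $\bar\Pi$, and $g$.

Assume $g>0$. Put $H=H_1+H_2$, and define $\eta:\fa\to\fa$ by $H_1=H(\eta\,\cdot,\cdot)$. Then $\eta$ is self-adjoint with eigenvalues in $(0,1)$. It preserves $\bar\Pi\otimes\Q$, because $\im H_1$ and $\im H$ are integral on $\bar\Pi$. By \eqref{orth}, the image of $\mathfrak y$ in $\fa^2$ is
\begin{equation}\label{image}
 \{((1-\eta)y,-\eta y):y\in\fa\}.
\end{equation}

The algebra $\Q[\eta]$ is a product of fields, and its elements are self-adjoint for $\im H$. So $\im H$ is the trace of a nondegenerate alternating $\Q[\eta]$-bilinear form. Choosing symplectic bases over these fields splits $\bar\Pi\otimes\Q$ into two $\eta$-invariant Lagrangian subspaces. Use a $\Q$-basis of the first as complex coordinates on $\fa$. Then
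\[
 \bar\Pi\otimes\Q=\Q^g+\tau\Q^g,\qquad H(z,z')=z^T(\im\tau)^{-1}\overline{z'},\qquad\eta\tau=\tau\eta^T,
\]
where $\tau$ is symmetric and $\eta$ is a rational matrix. Let $p$ be the primitive integer multiple of $\det(z-\eta)$, with leading coefficient $a>0$. It is an interval polynomial of degree $g$.

\emph{Step 2: the congruence.}
Let $\bar\iota:\Gamma\to\fa/\bar\Pi$ be induced by $\iota$. It is nonzero, because its image is Zariski dense. Choose an integer $q\ge1$ with $q\eta\bar\Pi\subseteq\bar\Pi$. By \eqref{image},
\[
 (q\eta)\,\bar\iota(\hbar_2y)=(q-q\eta)\,\bar\iota(\hbar_1y).
\]
Since $\hbar_1+\hbar_2=1$, this says $(q\eta)\bar\iota(y)=\bar\iota(q\hbar_1y)$. As $p(\eta)=0$, we get $\bar\iota(q^gp(\hbar_1)y)=0$ for all $y\in\Gamma$. Hence $p(\hbar_1)=0$.

\emph{Step 3: a rank bound for theta functions.}
Put $\Phi(z,u)=\Theta_1(z+u_1)\Theta_2(z+u_2)$ on $\fg\times\mathfrak y$. By \eqref{orth}, its factor of automorphy splits. So $\Phi$ is an algebraic section of an exterior product of line bundles on $\sG\times\sY$. Write
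\[
 \Phi(z,u)=\sum_{l=1}^{K'}\alpha_l(z)\beta_l(u),
\]
where both families of algebraic sections are linearly independent.

If $\exp u=\jmath(y)$, then $\Phi(\cdot,u)/\Phi(\cdot,0)$ has the same divisor as $v_y$. The two therefore differ by a constant times a character. Only finitely many characters occur in this way. Indeed, a character is determined by its orders along the boundary divisors of a normal projective completion of $\sG$, and these orders are bounded on ratios of elements of two fixed finite-dimensional spaces. So one character occurs for a Zariski dense set of points $\jmath(y)$. For these points the functions $\Phi(\cdot,u)$ lie in a space of dimension at most $K$, and by density they span all the $\alpha_l$. Thus $K'\le K$.

By Lemma~\ref{finite span}, there are finite expansions
\[
 \Theta_j(z+\nu)=\sum_{\xi,\mathbf m}e^{\xi(\nu)}\nu^{\mathbf m}\,\theta_{j,\xi,\mathbf m}(z),\qquad\nu\in\fn,
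\]
with $\xi\in\fn^*$ and multi-indices $\mathbf m$. Order the pairs $(\xi,\mathbf m)$ lexicographically, using real coordinates for $\xi$. Let $\theta_j\ne0$ be the coefficient of the largest pair $(\xi_j,\mathbf m_j)$ that occurs. It has the same factor of automorphy as $\Theta_j$, and $\theta_j(z+\nu)=e^{\xi_j(\nu)}\theta_j(z)$.

The top coefficient of $\Phi(z+\nu,u)$ is $\theta_1(z+u_1)\theta_2(z+u_2)$. As a function of $u$, it lies in the span of the $\beta_l$. After multiplication by the exponential of a linear form, each $\theta_j$ descends to $\fa$. By \eqref{image}, the kernel
\begin{equation}\label{theta kernel}
 \theta_1(z+(1-\eta)y)\;\theta_2(z-\eta y),\qquad z,y\in\fa,
\end{equation}
has rank at most $K$.

\emph{Step 4: the leading coefficient.}
Put $\tau_1=\eta^{-1}\tau$ and $\tau_2=(1-\eta)^{-1}\tau$. These matrices are symmetric, and $H_j$ has matrix $(\im\tau_j)^{-1}$. For a sufficiently divisible integer $q$, the lattice $\bar\Pi$ contains $q\Z^g+q\tau_j\Z^g$. Fourier expansion as in \eqref{fourier} gives
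\[
 \theta_j(z)=e^{\frac\pi2z^T(\im\tau_j)^{-1}z+l_j(z)}\sum_{m\in q^{-1}\Z^g}c_j(m)\,e^{\pi im^T\tau_jm+2\pi im^T(z+z_j)},
\]
with $l_j$ linear, $z_j\in\C^g$, and $c_j$ nonzero and $q\Z^g$-periodic.

In \eqref{theta kernel}, the cross terms between $z$ and $y$ in the two prefactors cancel. So the prefactors do not affect the rank. Put $T=\eta^T$. In the product of the two series, the Fourier mode $e^{2\pi i(u^Tz+w^Ty)}$ comes from the indices $m=Tu+w$ and $m'=(1-T)u-w$. The cross term between $u$ and $w$ in $m^T\tau_1m+m'^T\tau_2m'$ is $2u^T\tau w-2u^T\tau w=0$. Hence, up to nonzero row and column factors, the matrix of Fourier coefficients is the matrix $C$ of Lemma~\ref{adelic}. We conclude that $a\le\rank C\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose the theorem fails for some $K$. For each $N=1,2,\dots$, choose an example for which the conclusion fails with $N$ in place of $N(K)$. By Corollary~\ref{fixed d}, each prime occurs only finitely often, so $d\to\infty$. The conclusion is invariant under Clifford unitaries, so we may normalize the examples as in Section~\ref{group section}. Propositions~\ref{expansion} and~\ref{arithmetic} show that the conclusion holds with one fixed $N$ in almost every example. This is a contradiction.
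\end{proof}

\section{Sharpness and bounded entropy}\label{consequences}

\subsection{The converse and the optimal genus}

\begin{proposition}\label{converse}
Suppose $2s^2=1$ in $\Z_d$.
\begin{enumerate}
\item If $\rho$ and $\sigma$ are supported in one Gaussian progression of genus $g$ and order $N$, then $\rank(\rho\conv_{s,s}\sigma)\le2^gN^2$.
\item For each $g\ge1$ there is a pure $g$-qudit state $\psi$ with $\rank(\psi\conv_{s,s}\psi)\le2^g$ that lies in no Gaussian progression of genus less than $g$ and order less than $\sqrt d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Clifford covariance we may take $C=I$. In the tensor product of two vectors \eqref{GP}, write the summation indices as $m=x+\epsilon-y$ and $m'=x+y$, with $\epsilon\in\{0,1\}^g$ and $x,y\in\Z^g$. The Gaussian factors into a function of $x$ and a function of $y$. For fixed $j,l,\epsilon$, the first output register depends only on $x$ and the second only on $y$. So the output is supported on the span of the vectors
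\[
 \sum_{x\in\Z^g}P(x)\,e^{\frac{\pi i}2(2x+\epsilon)^T\tau(2x+\epsilon)}\,\ket{s(a_j+a_l+(2x+\epsilon)\cdot v)},\qquad P\in\mathcal P_j\mathcal P_l .
\]
This span has dimension at most $2^gN^2$.

(ii) Let $\theta=\sum_{m\in\Z}e^{-L(m-\alpha)^2}\ket{m\bmod d}$, with $\alpha$ irrational. The expectation of $X^qZ^p$ is a sum over the pairs with $m'\equiv m+q\pmod d$. The number $(m-\alpha)^2+(m'-\alpha)^2$ determines the unordered pair $\{m,m'\}$. Both orderings satisfy the congruence only when $q=0$, and then the minimum has $m=m'$. So each sum has a unique dominant term, and $\Xi_\theta$ has no zeros when $L$ is large.

Let $\psi$ be the normalization of $\theta^{\otimes g}$. The rank bound follows from (i), and $\Xi_\psi$ is nonzero at all $d^{2g}$ points. For a $g$-qudit vector in a progression of genus $g'$ and order $N$, the characteristic function is nonzero at no more than $N^2d^{g'+g}$ points. So $g'<g$ forces $N^2\ge d$.
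\end{proof}

\subsection{The threshold for stabilizer structure}

Recall that $\mu_d(s^2)$ is the least leading coefficient of an interval polynomial vanishing at $s^2$ modulo $d$. For example, $\mu_d(s^2)=2$ exactly when $2s^2=1$. The first irreducible quadratic interval polynomial is $5z^2-5z+1$. For fixed $K$, only $O_K(1)$ transmissivities modulo any prime have $\mu_d(s^2)\le K$.

\begin{theorem}\label{threshold}
Let $d$ be an odd prime, let $(s,t)$ be admissible, and let $K\ge1$.
\begin{enumerate}
\item If $K<\mu_d(s^2)$ and $\rank(\rho\conv_{s,t}\sigma)\le K$, then each input is supported on at most $N(K)$ vectors of a stabilizer basis. In particular, a pure input has stabilizer fidelity at least $1/N(K)$.
\item If $K\ge\mu_d(s^2)$, there are pure one-qudit states $\psi,\phi$ with $\rank(\psi\conv_{s,t}\phi)\le K$ and stabilizer fidelities $O_K(d^{-1/2})$.
\end{enumerate}
\end{theorem}

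\begin{proof}
Part (i) is the case $g=0$ of Theorem~\ref{main}.

For (ii), we may assume that $d$ is large in terms of $K$, since otherwise $\psi=\phi=\ket0$ will do. Then $s^2$ is a root modulo $d$ of a primitive irreducible interval polynomial $p$, of degree $g$ and with leading coefficient $a\le K$. Let $\eta_1$ be a root of $p$, and put $\eta_2=1-\eta_1$. Let $\mathcal O$ be the ring of integers of the totally real field $\Q(\eta_1)$. The denominator ideal $\mathfrak b=\{x\in\mathcal O:\eta_1x\in\mathcal O\}$ has index $a$.

As $d$ is large, there is a ring homomorphism $\mathcal O[\eta_1]\to\Z_d$, written $m\mapsto\bar m$, with $\bar\eta_1=s^2$. Put $R=d^{1/(2g)}$ and
\[
 f_j(x)=\sum_{m\in\eta_j\mathfrak b}e^{-\operatorname{tr}(m^2/\eta_j)/R^2}\,\omega^{\bar mx},\qquad x\in\Z_d,
\]
where $\operatorname{tr}$ is the field trace. These series converge because $\eta_1$ and $\eta_2$ are totally positive. Define unit vectors by $\psi(sx)\propto f_1(x)$ and $\phi(tx)\propto f_2(x)$.

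For indices $m,m'$ of the two series, put $u=m+m'$ and $w=\eta_2m-\eta_1m'$. Then $m^2/\eta_1+m'^2/\eta_2=u^2+w^2/(\eta_1\eta_2)$, so
\[
 f_1(x+t^2y)f_2(x-s^2y)=\sum_{(u,w)}e^{-\operatorname{tr}(u^2)/R^2}\omega^{\bar ux}\;e^{-\operatorname{tr}(w^2/(\eta_1\eta_2))/R^2}\omega^{\bar wy}.
\]
Here $u\in\mathcal O$, and the set of pairs $(u,w)$ is invariant under translating $u$ by $\mathfrak b$. Each coset of $\mathfrak b$ in $\mathcal O$ therefore contributes a term of rank at most one. By \eqref{support}, the convolution has rank at most $a$.

Write $f_j(x)=\sum_\xi c(\xi)\omega^{\xi x}$. A nonzero $m\in\mathcal O$ with $\bar m=0$ has norm at least $d$ in absolute value. Its length in the Minkowski embedding is thus at least $d^{1/g}\ge R$. Standard estimates for Gaussian sums over lattices now give
\[
 \max_\xi c(\xi)=O_K(1),\qquad\sum_\xi c(\xi)=O_K(\sqrt d),\qquad\sum_\xi c(\xi)^2\gg_K\sqrt d .
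\]
A one-qudit stabilizer state is either a Fourier basis vector or has all its Fourier coefficients of modulus $d^{-1/2}$. In both cases its overlap with the normalized $f_j$ is $O_K(d^{-1/4})$.
\end{proof}

\subsection{Pure inputs with bounded output entropy}

\begin{theorem}\label{entropy}
Let $K,\varepsilon>0$, let $d$ be an odd prime, and let $(s,t)$ be admissible. Suppose $\psi,\phi$ are pure $n$-qudit states with $S(\psi\conv_{s,t}\phi)\le K$. Then there is a unit vector $\gamma$, spanning a Gaussian progression of genus $O_K(1)$ and order one, such that $\psi$ is within distance $\varepsilon$ of the span of $O_{K,\varepsilon}(1)$ vectors $w(x)\gamma$. This span is a Gaussian progression of genus $O_K(1)$ and order $O_{K,\varepsilon}(1)$.
\end{theorem}

For the balanced beam splitter, Proposition~\ref{converse} then shows that pure states of bounded quantum doubling are uniformly approximable by states whose self-convolution has bounded rank.

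The proof has two parts. The inverse theorem for the Gowers $U^3$ norm \cite{GT,JT} supplies a vector $\gamma$ with some overlap with $\psi$. The submodularity theorem of \cite{Goodarzi} then turns this overlap into approximation.

Given a list $\mathcal F$ of $g$ homomorphisms $G\to\R/\Z$, let
\[
 \Lambda=\{(x,\theta)\in G\times\R^{\mathcal F}:\theta_\xi\equiv\xi(x)\ \text{for all }\xi\in\mathcal F\}.
\]
A \emph{Gaussian function} of genus $g$ is a function
\[
 \gamma(x)=\sum_{\theta:\,(x,\theta)\in\Lambda}Q(x,\theta)\,e^{-|\theta-\theta_0|^2},
\]
where $Q$ is quadratic of modulus one and $\theta_0\in\R^{\mathcal F}$. It satisfies $|\gamma|\le2^g$, and by Lemma~\ref{normal form} it spans a Gaussian progression of order one. Gaussian functions are closed under translation, conjugation, and multiplication, and genera add under multiplication. For a unit vector $\psi$ and $f=\sqrt D\,\psi$,
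\begin{equation}\label{U3}
 \|f\|_{U^3}^8=\frac1D\sum_{x\in G^2}|\Xi_\psi(x)|^4\le1 .
\end{equation}
In particular, the $U^3$ norm is at most the normalized $L^2$ norm. The next lemma restates the inverse theorem in the form we need.

\begin{lemma}\label{overlap}
If $\E|f|^4\le2$ and $\|f\|_{U^3}\ge\alpha>0$, then $|\E f\bar\gamma|\gg_\alpha1$ for some Gaussian function $\gamma$ of genus $O_\alpha(1)$.
\end{lemma}

\begin{proof}
Implied constants depend on $\alpha$. Suppose first that $|f|\le1$. By \cite[Theorem 1.6]{JT}, there is a regular Bohr set
\[
 B_r=\{x:\|\xi(x)\|_{\R/\Z}<r\text{ for all }\xi\in\mathcal F\},\qquad|\mathcal F|\ll1,\quad r\gg1,
\]
on which a translate of $f$ has correlation $\gg1$ with a locally quadratic phase. For a small constant $r'$, put $\nu(y)=|B_{r'}\cap(y-B_{r'})|/|B_{r'}|$. Averaging over translates of $\nu$ and using regularity, we find $x_0$ with
\[
 \big|\E_y\,f(x_0+y)\,\nu(y)\overline{q(y)}\big|\gg|B_{r'}|/D\ge(r')^{|\mathcal F|}.
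\]
Here $q$ is a locally quadratic phase on $B_{r''}$ with $q(0)=1$, and $r''\gg1$ does not depend on $r'$.

The second multiplicative difference of $q$ is symmetric and locally bimultiplicative. By \cite[Lemma 2.2]{JT}, it agrees on a Bohr set of radius $\gg1$ with a symmetric bimultiplicative function on $\Lambda$. So for small enough $r'$ we have $q=\chi Q$ on $B_{2r'}$, with $Q$ quadratic of modulus one on $\Lambda$ and $\chi$ locally multiplicative. Let $\varphi$ be a fixed smooth function supported in $(-\frac12,\frac12)^{\mathcal F}$ and equal to one on $[-\frac14,\frac14]^{\mathcal F}$. Then
\[
 \nu(y)q(y)=(\nu\chi)(y)\sum_{\theta:\,(y,\theta)\in\Lambda}\varphi(\theta)Q(y,\theta).
\]
The function $\nu\chi$ is a normalized convolution of $1_{B_{r'}}\chi$ with itself, so its Fourier coefficients have $\ell^1$ norm one. The function $\varphi(\theta)e^{|\theta|^2}$ has an integrable Fourier transform. Thus $\nu q$ is an integral of Gaussian functions against a measure of bounded mass. One of them correlates with $f(x_0+\cdot)$.

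For unbounded $f$, suppose the lemma fails, and take the limit $f$ of a sequence of counterexamples on the Loeb probability space. The $L^4$ bound ensures that truncations $f_M$ approximate the sequence uniformly in $L^2$. Limits of Gaussian functions of bounded genus span a unital algebra of bounded functions that is closed under conjugation. Its $L^2$ closure is $L^2(\mathcal Z)$ for some $\sigma$-algebra $\mathcal Z$, and $f$ is orthogonal to it. The function $f_M-\E(f_M|\mathcal Z)$ is bounded and orthogonal to $L^2(\mathcal Z)$. By the bounded case, its $U^3$ norm is zero. It tends to $f$ in $L^2$ as $M\to\infty$. So $\|f\|_{U^3}=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{entropy}]
By \eqref{flat}, we may assume that $f=\sqrt D\,\psi$ has $\E|f|^4\le2$. Cauchy--Schwarz and \eqref{U3} give
\[
 e^{-K}\le\Tr(\psi\conv_{s,t}\phi)^2=\frac1D\sum_x|\Xi_\psi(sx)|^2|\Xi_\phi(tx)|^2\le\|f\|_{U^3}^4 .
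\]
Lemma~\ref{overlap} provides a normalized Gaussian function $\gamma$ of genus $O_K(1)$ with $|\langle\gamma,\psi\rangle|\ge c$, where $c=c(K)>0$.

Let $T$ be the average of the states $(w(x)\psi w(x)^\dagger)^{\otimes2}$ over $x\in G^2$. We use the set function $h$ constructed in the proof of \cite[Theorem 4.1]{Goodarzi}. It assigns to a set of weighted inputs the entropy of the normalized entrywise product of their characteristic kernels. It is monotone and submodular, and on admissible sets it equals the convolution entropy plus $\log D$. Take the inputs $\psi,\psi,\phi$ with weights $s,s,t$. The product kernel of the first two is the Gram matrix of the ensemble defining $T$. Hence
\[
 S(T)=h(12)\le h(123)\le h(13)+h(23)-h(3)\le\log D+2K .
\]
Also $T\le I/D$. For $L>0$, let $P$ be the spectral projection of $T$ onto the eigenvalues that are at least $e^{-L}/D$. It commutes with every $w(x)\otimes w(x)$. By Markov's inequality,
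\[
 \|(I-P)(\psi\otimes\psi)\|^2=\Tr[T(I-P)]\le2K/L .
\]

Let $\xi$ be a unit vector, and put $\beta(\xi)=\max_x|\langle\xi,w(x)\gamma\rangle|$. Let $T'$ be the average of the state $\gamma\otimes\xi$ under conjugation by the operators $w(x)\otimes w(x)$. Parseval's identity on phase space gives
\[
 \Tr(T'^2)=\E_x|\Xi_\gamma(x)|^2|\Xi_\xi(x)|^2=\E_x|\langle\xi,w(x)\gamma\rangle|^4\le\beta(\xi)^2/D .
\]
Since $P\le e^LD\,T$ and $\Tr(T^2)\le1/D$, we get $\|P(\gamma\otimes\xi)\|^2\le e^LD\Tr(TT')\le e^L\beta(\xi)$. Splitting the inner product according to $P$ and $I-P$ yields
\[
 c\,|\langle\xi,\psi\rangle|\le|\langle\gamma\otimes\xi,\psi\otimes\psi\rangle|\le\sqrt{2K/L}+\sqrt{e^L\beta(\xi)} .
\]
Take $L=8K/(c\varepsilon)^2$. Then $|\langle\xi,\psi\rangle|\ge\varepsilon$ implies $\beta(\xi)\ge\beta_0:=e^{-L}c^2\varepsilon^2/4$.

Now choose vectors $w(x)\gamma$ one at a time. Suppose the component of $\psi$ orthogonal to those already chosen has norm greater than $\varepsilon$, and let $\xi$ be its normalization. Then $\beta(\xi)\ge\beta_0$. So one more vector reduces the squared norm of this component by at least $\varepsilon^2\beta_0^2$. The process stops after at most $(\varepsilon\beta_0)^{-2}$ steps.

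Finally, a Weyl operator changes \eqref{GP} only by shifting the $a_j$ and multiplying the $P_j$ by characters and constants. This proves the last assertion.
\end{proof}

\section{Conclusion}\label{conclusion}

For convolutions of bounded rank, Gaussian progressions play the role that coset progressions play in Freiman's theorem. The stabilizer part corresponds to the subgroup, and the theta series corresponds to the progression. The transmissivity must act on the underlying abelian variety, and this fixes the rank $\mu_d(s^2)$ at which progressions first become necessary.

Two questions remain open here. The first is to make $N(K)$ effective, and in particular to decide whether it can be polynomial in $K$. The second is to treat inputs of large rank under the hypothesis $\rank(\rho\conv\rho)\le K\rank\rho$, uniformly in $d$. For diagonal states and the balanced beam splitter, that hypothesis is the classical small-doubling condition in $\Z_d^n$.

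\end{document}
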